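# SUPERLINEAR MINIMIZATION OF COMPOSITE LIPSCHITZ FUNCTIONS UNDER A GROWTH CONDITION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Suppose that, near a global minimizer, a continuous function on $R^n$ is a composition of $C^k$ mappings and locally Lipschitz semialgebraic mappings, and grows at least like the $k$th power of the distance. One deterministic method, using only function values, is shown to minimize every such function to accuracy $\varepsilon$ in $o(\log(1/\varepsilon))$ evaluations. The bound is $O(\log\log(1/\varepsilon))$ if the $k$th derivatives are Hölder continuous. The optimal order is determined for each modulus of continuity of these derivatives. No convexity, analyticity, strict complementarity or constraint qualification is assumed. Only evaluations are counted, and the constants depend on the function.

## 0. Introduction

Spingarn [17] isolated the locally Lipschitz functions that behave to first order like convex ones. The Clarke subdifferential $\partial f$ is *submonotone* at $\bar x$ if
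$$\liminf_{\substack{x\to\bar x,\ x\ne\bar x\\ y\in\partial f(x),\ \bar y\in\partial f(\bar x)}}\frac{\langle y-\bar y,\,x-\bar x\rangle}{|x-\bar x|}\ge 0 .$$
He proved that this holds exactly when $f$ is semismooth and regular at $\bar x$. He also proved that a strict form of the condition characterizes the *lower-$C^1$* functions, which are locally maxima of compact families of $C^1$ functions.

His motivation was the role of monotone mappings in the algorithms of convex programming. Behind it lies the question whether nondifferentiable, nonconvex functions can be minimized as fast as smooth ones. For a $C^2$ function, quadratic growth at the minimizer is all that superlinear convergence requires. We show that the same hypothesis suffices when the nonsmoothness comes from semialgebraic operations, even if only the values of the function can be observed.

Throughout, $f:R^n\to R$ is continuous and attains its minimum $f^*$. A *method* is a deterministic rule that chooses each evaluation point from the values of $f$ already seen. We write $N_f(\varepsilon)$ for the number of evaluations made until a value at most $f^*+\varepsilon$ is found. Thus $N_f(\varepsilon)=o(\log(1/\varepsilon))$ means R-superlinear convergence of the best value, and $N_f(\varepsilon)=O(\log\log(1/\varepsilon))$ means R-order greater than one.

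A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,1]$ with $\omega(0)=0$ and $\omega(1)=1$. A mapping is $C^{k,\omega}$, for an integer $k\ge1$, if locally its $k$th derivatives have a multiple of $\omega$ as modulus of continuity. Near any given point, a $C^k$ mapping is $C^{k,\omega}$ for some $\omega$.

We call $f$ a *$C^{k,\omega}$ composite* near $\bar x$ if it is there a finite composition of mappings, each of which is either $C^{k,\omega}$ or locally Lipschitz and semialgebraic. This allows any combination of smooth functions with finite maxima and minima, norms, eigenvalues of symmetric matrices, and projections onto closed convex semialgebraic sets. We say that $f$ has *growth of order $k$* at a global minimizer $\bar x$ if $f(x)\ge f^*+\mu|x-\bar x|^k$ near $\bar x$ for some $\mu>0$.

Put
$$T(\ell)=1-\log\omega(e^{-\ell}),\qquad I_\omega(\varepsilon)=\int_0^{\log(1/\varepsilon)}\frac{d\ell}{T(\ell)} .$$
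Always $I_\omega(\varepsilon)=o(\log(1/\varepsilon))$. For a Hölder modulus, $I_\omega(\varepsilon)$ has the order $\log\log(1/\varepsilon)$.

The main result is in §IV. For each $n$ and $\omega$, one method achieves $N_f(\varepsilon)=O(I_\omega(\varepsilon))$ on all $C^{k,\omega}$ composites with growth of order $k$. Another method, which depends only on $n$, is superlinear on all these classes at once. In §V we show that the order $I_\omega$ cannot be improved, even for a maximum of $2n$ functions. We also show there that the semialgebraic hypothesis cannot be dropped: convexity and quadratic growth together do not permit superlinear convergence.

Superlinear convergence has long been a goal of nonsmooth optimization. Lemaréchal and Mifflin [10] obtained it in one variable. The VU-algorithm of Mifflin and Sagastizábal [13] attains it in serious steps, the null steps not being counted. Lewis and Wylie [12] treat finite maxima using Hessians, under affine independence, strict complementarity and second-order sufficiency. Charisopoulos and Davis [2] treat sharp semismooth problems with known optimal value. Gebken and Ulbrich [8] use cutting-plane models built from higher derivatives. Under quadratic growth and with an active manifold, Davis and Jiang [5] obtain a nearly linear rate. As far as we know, no earlier result gives superlinear convergence from function values for, say, the largest eigenvalue of a $C^2$ matrix function under quadratic growth alone.

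The algorithms just cited can be implemented, whereas ours is not offered as practical. It searches through a countable set of models, its arithmetic is not counted, and its constants are not estimated.

The starting point, in §I, is Spingarn's observation that submonotonicity supplies a first-order model of $f$. When $\partial f(\bar x)$ has interior, $n+1$ values locate the center of that model. In general the first-order model does not determine $\bar x$, so we replace it by a semialgebraic model with unknown real coefficients. These must be learned in spite of a remainder that is small only in comparison with $f-f^*$. In §II we place the model in a family in which its coefficients are generic. In §III we show that, at a generic parameter, a bounded number of values identifies the model stably at every level, however degenerate the minimizer may be.

Several ideas are borrowed. Identification of analytic families from finitely many exact measurements is studied by Sontag [16]. Limits of definable families of metric spaces are studied by van den Dries [7]. Our pairwise comparison of candidates resembles that of Yatracos [18]. The passage from local procedures to a single method uses devices of Levin [11] and Gold [9].

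We shall use that $\omega(r)\ge r$ on $[0,1]$ and that $\omega(Cr)\le C\omega(r)$ for $C\ge1$. The function $T$ is nondecreasing and $1$-Lipschitz, and tends to infinity. Hence $I_\omega(\varepsilon)\to\infty$ as $\varepsilon\downarrow0$, and $I_\omega(\varepsilon^C)\le CI_\omega(\varepsilon)$ for $C\ge1$. A *box* is a product of nondegenerate compact intervals with rational endpoints.

## I. Models

We begin with the case in which first-order information suffices.

**(1.1) PROPOSITION.** *Let $f$ be locally Lipschitz. Suppose that $\partial f$ is submonotone at a global minimizer $\bar x$ and that $\partial f(\bar x)$ has nonempty interior. For each rational $q\in(0,1)$ there are rational vectors $u_0,\dots,u_n,b,x_0$, a rational matrix $A$, and a rational $s_0>0$ such that the iteration*
$$x_{j+1}=x_j-A\big(f(x_j+s_ju_i)\big)_{i=0}^n+s_jb,\qquad s_j=q^js_0,$$
*satisfies $|x_j-\bar x|=O(q^j)$.*

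PROOF. Let $\sigma$ be the support function of $\partial f(\bar x)$. By [17, Proposition 2.5],
$$f(\bar x+u)=f^*+\sigma(u)+o(|u|).$$
The gradients of $\sigma$ have $\partial f(\bar x)$ as their closed convex hull. So $\sigma$ has affinely independent gradients at some points $u_0,\dots,u_n$.

Define $A$ by $A(\alpha+\langle\nabla\sigma(u_i),v\rangle)_i=v$ for all $\alpha$ and $v$, and put $b=A(\sigma(u_i))_i$. Then $A$ annihilates $(1,\dots,1)$, and
$$h(v):=A(\sigma(u_i+v))_i-b-v=o(|v|).$$
Choose $\delta>0$ such that $|h(v)|<q\delta/2$ for $|v|\le\delta$. This inequality survives when $u_i,b,A$ are replaced by close rational approximations, with $A$ still annihilating $(1,\dots,1)$.

If $x_j=\bar x+s_jv$ with $|v|\le\delta$, then $x_{j+1}-\bar x=-s_jh(v)+o(s_j)$. When $s_0$ is small, this has norm at most $\delta s_{j+1}$. It remains to take $x_0$ within $\delta s_0$ of $\bar x$. □

For degenerate minimizers we need a more flexible notion. A *semialgebraic $\omega$-model* of $f$ is a continuous semialgebraic function $F$ on a box $B$ such that $\min_BF=f^*$ and, for some $C\ge1$ and $a\in(0,1]$,
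$$|f(x)-F(x)|\le Cs\,\omega(s^a)\quad\text{whenever } s>0,\ x\in B,\ F(x)\le f^*+s. \tag{1.2}$$

**(1.3) PROPOSITION.** *Let $f$ have growth of order $k$ at a global minimizer $\bar x$. Then $f$ has a semialgebraic $\omega$-model in each of the following cases.*

*(i) $f$ is a $C^{k,\omega}$ composite near $\bar x$.*

*(ii) Near $\bar x$, $f(x)=\max_{t\in S}g(x,t)$ with $S\subset R^l$ compact and semialgebraic. The set $S_0$ of maximizers for $x=\bar x$ is finite. For some integer $q\ge1$ and some $\nu>0$, the function $g$ is $C^{kq,\omega}$ near $\{\bar x\}\times S$, and $g(\bar x,t)\le f^*-\nu\operatorname{dist}(t,S_0)^q$ on $S$.*

PROOF. Write $r=|x-\bar x|$, and put $q=1$ in case (i). We first find a continuous semialgebraic $F$ with
$$|f(x)-F(x)|=O\big(r^k\omega(r^{1/q})\big). \tag{1.4}$$

In case (i), replace each $C^{k,\omega}$ mapping in the composition by its Taylor polynomial of degree $k$ at the point corresponding to $\bar x$. All the mappings are locally Lipschitz, so (1.4) follows by induction on the length of the composition.

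In case (ii), let $P_j$ be the Taylor polynomial of $g$ of degree $kq$ at $(\bar x,t_j)$, where $t_j\in S_0$. Let $S_j$ be the part of $S$ in a closed ball about $t_j$, so small that $P_j(\bar x,t)\le f^*-\frac\nu2|t-t_j|^q$ on $S_j$. Put
$$F(x)=\max_j\ \max_{t\in S_j}P_j(x,t).$$
Since $g$ and the $P_j$ are Lipschitz in $x$, the maximizers defining $f(x)$ and $F(x)$ lie within $O(r^{1/q})$ of $S_0$. At these points the Taylor remainder is $O(r^k\omega(r^{1/q}))$. This gives (1.4).

In both cases $F(\bar x)=f^*$, and $F\ge f^*+\frac\mu2r^k$ on a small box with $\bar x$ in its interior. On that box, $F(x)\le f^*+s$ implies $r^k\le2s/\mu$. So (1.2) holds with $a=1/(kq)$. □

## II. Generic parameters

We use the elementary theory of semialgebraic sets freely [1], [6]. This includes first-order definitions, cell decomposition, semialgebraic choice, uniform bounds on the number of connected components in a family, and the inequality $\dim(\operatorname{cl}A\setminus A)<\dim A$. A bounded semialgebraic function of $s>0$ has a limit at $0$, which it approaches with error $O(s^c)$ for some $c>0$.

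A set or function is *$\mathbb Q$-semialgebraic* if it can be defined with rational coefficients. A point $\theta^*\in R^d$ is *generic* if its coordinates are algebraically independent over $\mathbb Q$. Quantifier elimination gives:

**(G)** A $\mathbb Q$-semialgebraic set containing a generic point is a neighborhood of that point.

We also need three facts about globally subanalytic sets and functions, which we simply call subanalytic. Below, $P$ is an open subanalytic set.

**(C)** If $Z\subset P\times(0,1)$ is subanalytic and nowhere dense, there are a dense open subanalytic $P'\subset P$ and a continuous subanalytic $h:P'\to(0,1)$ such that $Z$ misses $\{(p,t):p\in P',\ 0<t<h(p)\}$. This follows from cell decomposition, and it also holds with "$\mathbb Q$-semialgebraic" in place of "subanalytic".

**(P)** Let $u$ be subanalytic on $P\times(0,1)$. There are an integer $q\ge1$ and a closed nowhere dense subanalytic $Z\subset P$ with the following property. Near each $(p_0,0)$ with $p_0\notin Z$, and for $\tau>0$, the function $u(p,\tau^q)$ is either identically zero or an integer power of $\tau$ times a function that is analytic and nonzero at $(p_0,0)$. This is Puiseux's theorem with parameters [15]; it also follows from [3, Theorem 2.4].

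**(V)** The volume of the members of a subanalytic family of bounded sets is a finite sum of products of subanalytic functions and logarithms of positive subanalytic functions of the parameter ([4]; [3, Theorem 1.3]).

**(2.1) LEMMA.** *Let $u$ be bounded and $\mathbb Q$-semialgebraic on $P\times(0,1)$, with $P$ open. Outside a closed nowhere dense $\mathbb Q$-semialgebraic subset of $P$, the functions $u(\cdot,s)$ converge locally uniformly to a continuous function as $s\downarrow0$.*

PROOF. The set of $p$ such that $u$ has no limit at $(p,0)$ is $\mathbb Q$-semialgebraic. By (P) it is nowhere dense. Remove its closure. □

**(2.2)  LEMMA.** *Let $F$ be continuous and semialgebraic on a box $B$. There are an open rational cube $U\subset R^d$ with $d\ge1$, a generic point $\theta^*\in U$, and a continuous $\mathbb Q$-semialgebraic function $M$ on $U\times B$ such that $M(\theta^*,\cdot)=F$.*

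PROOF. Let $\theta^*$ be a transcendence basis of the field generated by the coefficients in a definition of $F$. If this basis is empty, use any one transc\-endental number. Each coefficient is a specified real root of a polynomial over $\mathbb Q(\theta^*)$. So the graph of $F$ is the fiber at $\theta^*$ of a $\mathbb Q$-semialgebraic family. By (G), the nearby fibers are also graphs of continuous functions $M(\theta,\cdot)$ on $B$.

It remains to prove joint continuity. Apply (2.1) to
$$u(\theta,s)=\min\Big\{1,\max_{|x-x'|\le s}|M(\theta,x)-M(\theta,x')|\Big\}.$$
With (G), this shows that the functions $M(\theta,\cdot)$ are equicontinuous for $\theta$ near $\theta^*$. Also, $M$ is continuous outside a closed nowhere dense $\mathbb Q$-semialgebraic set. By (G), the fibers of that set are nowhere dense in $B$ for $\theta$ near $\theta^*$. These two properties imply that $M$ is continuous on $U\times B$ for a small cube $U$ containing $\theta^*$. □

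The next lemma supplies the compactness on which everything depends.

**(2.3) LEMMA.** *Let $\rho_s$, $0<s<1$, be metrics on an open cube $U$. Suppose that $\rho_s(\theta,\theta')$ is semialgebraic in $(s,\theta,\theta')$, continuous in $(\theta,\theta')$, and at least $|\theta-\theta'|$. Let $\mathcal B_s(\theta,\delta)$ be the closed $\rho_s$-ball with center $\theta$ and radius $\delta$.*

*Then every nonempty open $O\subset U$ contains a point $\theta_0$ with the following property for all sufficiently small $\delta_0>0$. For each $\kappa>0$, the ball $\mathcal B_s(\theta_0,\delta_0)$ has a $\kappa$-net whose cardinality stays bounded as $s\downarrow0$.*

PROOF. Let $v(\theta,\delta,s)>0$ be the Lebesgue measure of $\mathcal B_s(\theta,\delta)$. Express $v$ as in (V). Apply (P), with $p=(\theta,\delta)$ and a common $q$, to the finitely many functions that occur. By (C), the exceptional sets miss some set $\Omega=O'\times(0,\delta_1)$, where $O'\subset O$ is an open cube.

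Near each point of $\Omega\times\{0\}$, the function $v(p,\tau^q)$ is a polynomial in $\log\tau$ whose coefficients are analytic functions times integer powers of $\tau$. Expand it in the terms $\tau^e|\log\tau|^l$. The coefficients are uniquely determined, so they are analytic on the connected set $\Omega$. They do not all vanish identically. Let $c(p)\tau^e|\log\tau|^l$ be the dominant term among those that do not. Then
$$\frac{v(p,\tau^q)}{\tau^e|\log\tau|^l}\to c(p)\quad\text{locally uniformly on }\Omega .$$
In particular $c$ is nonnegative, and nondecreasing in $\delta$.

Choose $\delta'$, and a closed Euclidean ball $K\subset O'$ with center $\theta_0$, such that $c(\cdot,\delta')>0$ on $K$. Then $c>0$ on $K\times(0,\delta_1)$. Otherwise some analytic function $c(\theta,\cdot)$ with $\theta\in K$ would vanish on an interval, and hence at $\delta'$.

Let $\delta_0$ be smaller than both $\delta_1/2$ and the radius of $K$, and let $\kappa\le\delta_0$. Take points of $\mathcal B_s(\theta_0,\delta_0)$ that are more than $\kappa$ apart. They lie in $K$, and the balls of radius $\kappa/2$ about them are disjoint subsets of $\mathcal B_s(\theta_0,2\delta_0)$. For small $s$, their number is therefore at most
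$$2c(\theta_0,2\delta_0)\big/\min_Kc(\cdot,\kappa/2).$$
A maximal set of such points is a $\kappa$-net. □

## III. Identification

In this section $M,U,B,\theta^*$ are as in (2.2). Put
$$m(\theta)=\min_BM(\theta,\cdot),\qquad E(\theta,s)=\{x\in B:M(\theta,x)\le m(\theta)+s\}.$$
We compare parameters through the truncated functions
$$M_s(\theta,x)=\min\{M(\theta,x),\,m(\theta)+s\},$$
and through restrictions to nonempty compact sets $A\subset B$:
$$D_s(\theta,\theta')=\max_{x\in B}|M_s(\theta,x)-M_s(\theta',x)|,\qquad e_A(\theta,\theta')=\max_{x\in A}|M(\theta,x)-M(\theta',x)|.$$
These are pseudometrics. The metrics
$$\rho_s(\theta,\theta')=\max\{|\theta-\theta'|,\ D_{4s}(\theta,\theta')/s\}$$
satisfy the hypotheses of (2.3). From now on $\mathcal B_s$ denotes their balls.

**(3.1) LEMMA.**

*(i) $|m(\theta)-m(\theta')|\le D_s(\theta,\theta')\le D_t(\theta,\theta')$ for $s\le t$.*

*(ii) If $A\supset E(\theta,s)\cup E(\theta',s)$, then $D_s(\theta,\theta')\le e_A(\theta,\theta')$.*

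*(iii) If $\rho_s(\theta,\theta')\le1/8$ and $0<t\le3s$, then $E(\theta,t)\subset E(\theta',t+s/4)$.*

*(iv) On $\mathcal B_s(\theta,1/8)$ one has $e_{E(\theta,3s)}\le s\rho_s$.*

PROOF. Part (i) follows from $m=\min_xM_s$ and $M_s=\min\{M_t,m+s\}$.

In (ii), $A$ contains minimizers of both functions, so $|m(\theta)-m(\theta')|\le e_A(\theta,\theta')$. This gives the required bound at points of $A$. Outside $A$, the two truncated functions differ by exactly $m(\theta)-m(\theta')$.

In (iii), for $x\in E(\theta,t)$ we have
$$M_{4s}(\theta',x)\le m(\theta)+t+s/8\le m(\theta')+t+s/4<m(\theta')+4s.$$
So the left side equals $M(\theta',x)$.

By (iii), $M_{4s}(\theta',\cdot)=M(\theta',\cdot)$ on $E(\theta,3s)$ for every $\theta'\in\mathcal B_s(\theta,1/8)$. This proves (iv). □

For a list $X=(x_1,\dots,x_r)$ of points of $B$ and for $w\in R^r$, put
$$V(\theta,\delta,\eta,s;X,w)=\{\theta'\in\mathcal B_s(\theta,\delta):\ |M(\theta',x_i)-m(\theta)-sw_i|\le\eta s\ \text{ for all } i\}.$$
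These are the parameters compatible with given observations at $X$. Fix an integer $J\ge1$ that bounds the number of connected components of all these sets for $r\le d$.

For $V\subset U$, let $\operatorname{sep}(V,A)$ be the supremum of $\min_{i<j}e_A(\theta_i,\theta_j)$ over all $(J+1)$-tuples in $V$, with the value $0$ if $V$ is empty. It is nondecreasing in $V$ and in $A$, and it has two evident properties:

* If $V$ is a union of $J$ sets of $e_A$-diameter at most $t$, then $\operatorname{sep}(V,A)\le t$.
* If $\operatorname{sep}(V,A)\le t$, then $V$ has a $t$-net for $e_A$ with at most $J$ points.

For $0<\delta<1/8$ define
$$\Delta(\theta,\delta,\eta,s)=\frac1s\ \inf_{X\in E(\theta,3s)^d}\ \sup_{w\in R^d}\ \operatorname{sep}\big(V(\theta,\delta,\eta,s;X,w),\,E(\theta,s)\big).$$
Apart from a $J$-fold ambiguity, $\Delta$ measures the uncertainty left by $d$ well-placed observations with error $\eta s$. It is $\mathbb Q$-semialgebraic and nondecreasing in $\delta$ and $\eta$. By (3.1)(iv) it is at most $2\delta$.

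We first show that $\Delta$ is small at suitably chosen centers, which may move with $s$.

**(3.2) LEMMA.** *For every nonempty open $O\subset U$ there are a compact $K\subset O$, points $\theta_i\in K$, numbers $s_i\to0$, and $\delta\in(0,1/8)$ such that*
$$\lim_{\eta\downarrow0}\ \limsup_{i\to\infty}\ \Delta(\theta_i,\delta,\eta,s_i)=0 .$$

PROOF. Take $\theta_0\in O$ from (2.3), and write $A_s=E(\theta_0,2s)$. By a *probe* we mean a semialgebraic curve $y(s)\in A_s$ defined for small $s>0$. Put
$$p_s^y(\theta)=\frac{M(\theta,y(s))-m(\theta_0)}{s}.$$
By (3.1)(iv), $p_s^y$ is $1$-Lipschitz for $\rho_s$ on $\mathcal B_s(\theta_0,1/8)$, where its values lie in $[-1,3]$.

For a list $X$ of $r$ probes, let $p^X_s$ be the corresponding mapping into $R^r$. For $\delta<1/8$, let $L(X,\delta)$ be the set of all limits of sequences $p^X_{s_i}(\theta_i)$ with $s_i\to0$ and $\theta_i\in\mathcal B_{s_i}(\theta_0,\delta)$. This set is semialgebraic. Its dimension is at most $d$, because $L(X,\delta)\times\{0\}$ lies in the frontier of the set of pairs $(p_s^X(\theta),s)$, which has dimension at most $d+1$.

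Let $r(\delta)\le d$ be the greatest length of a list $X$ for which $L(X,\delta)$ has nonempty interior. The empty list is allowed, $R^0$ being a point. Since $r(\delta)$ is nondecreasing, it equals a constant $r$ for all small $\delta$. Fix $\delta_0<1/8$ so small that $r(\delta_0)=r(\delta_0/2)=r$, that (2.3) applies, and that $K=\{\theta:|\theta-\theta_0|\le\delta_0\}$ lies in $O$. Fix a list $X$ of length $r$ for which $L(X,\delta_0/2)$ has interior. Put
$$V_s(w,\eta)=V(\theta_0,\delta_0,\eta,s;X(s),w),\qquad \gamma(w)=\lim_{\eta\downarrow0}\ \lim_{s\downarrow0}\ \frac1s\operatorname{sep}(V_s(w,\eta),A_s).$$
The function $\gamma$ is semialgebraic. We claim that it vanishes outside a nowhere dense set.

Let $\kappa>0$. Take a $\kappa/4$-net of $\mathcal B_s(\theta_0,\delta_0)$ of bounded cardinality. For each pair of net points, take a point of $A_s$ at which their $e_{A_s}$-distance is attained. Using (3.1)(iv) and then semialgebraic choice, we obtain a finite set $Y_\kappa$ of probes such that, for small $s$,
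$$\frac1se_{A_s}(\theta,\theta')\le\kappa+\max_{y\in Y_\kappa}|p_s^y(\theta)-p_s^y(\theta')|\qquad\text{for }\theta,\theta'\in\mathcal B_s(\theta_0,\delta_0). \tag{3.3}$$

For each probe $y$, the maximality of $r$ shows that $L((X,y),\delta_0)\subset R^r\times R$ has empty interior. So its fiber over $w$ is finite for all $w$ outside a nowhere dense set $Z_y$.

Suppose $w\notin Z_y$. By the definition of $L$, the set $p_s^y(V_s(w,\eta))$ lies in any prescribed neighborhood of this finite fiber once $\eta$ and $s$ are small. Hence the oscillation of $p_s^y$ on each connected component of $V_s(w,\eta)$ is at most $\kappa$ for small $\eta$ and $s$. There are at most $J$ components. So (3.3) gives $\gamma(w)\le2\kappa$ whenever $w$ lies in none of the sets $Z_y$ with $y\in Y_\kappa$.

Letting $\kappa=1,1/2,1/3,\dots$, we see that $\{\gamma>0\}$ is meager. Being semialgebraic, it is nowhere dense, as claimed.

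We may therefore choose $w_0\in L(X,\delta_0/2)$ and $0<\delta\le\delta_0/2$ such that $\gamma=0$ on the cube $W=\{w:|w-w_0|_\infty\le3\delta\}$. We have $V_s(w',\eta/2)\subset V_s(w,\eta)$ when $|w'-w|_\infty\le\eta/2$. By compactness of $W$, it follows that
$$\lim_{\eta\downarrow0}\ \limsup_{s\downarrow0}\ \sup_{w\in W}\ \frac1s\operatorname{sep}(V_s(w,\eta),A_s)=0. \tag{3.4}$$

Choose $s_i\to0$ and $\theta_i\in\mathcal B_{s_i}(\theta_0,\delta_0/2)$ with $p^X_{s_i}(\theta_i)\to w_0$. Then $\mathcal B_{s_i}(\theta_i,\delta)\subset\mathcal B_{s_i}(\theta_0,\delta_0)$, and by (3.1)(iii),
$$E(\theta_i,s_i)\subset A_{s_i}\subset E(\theta_i,3s_i).$$
So $X(s_i)$, completed by any $d-r$ points of $E(\theta_i,3s_i)$, is an admissible list in the definition of $\Delta(\theta_i,\delta,\eta,s_i)$.

Each nonempty set $V$ arising from this list is contained in some $V_{s_i}(w,\eta)$ with $|w-p^X_{s_i}(\theta_i)|_\infty\le\delta+\eta$. For $\eta\le\delta$ and large $i$, this $w$ belongs to $W$. The lemma now follows from (3.4). □

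Genericity transfers the conclusion to all centers near $\theta^*$.

**(3.5) PROPOSITION.** *There are positive rationals $\delta<1/8$, $c\le1/2$, $\eta_0<1$, and a box $Q\subset U$ of diameter at most $\delta$ with $\theta^*$ in its interior, such that $5\eta_0^c\le\delta$ and*
$$\Delta(\theta,\delta,\eta,s)<\eta^{2c}\qquad\text{for }\theta\in Q,\quad 0<s\le\eta\le\eta_0 .$$

PROOF. Put
$$\Delta_1(\theta,\delta,\eta)=\lim_{s\downarrow0}\Delta(\theta,\delta,\eta,s),\qquad \Delta_0(\theta,\delta)=\lim_{\eta\downarrow0}\Delta_1(\theta,\delta,\eta).$$
Apply (2.1), and then (C) twice. We obtain a dense open $\mathbb Q$-semialgebraic $U'\subset U$ and continuous positive functions $\delta_1(\theta)$, $\eta_1(\theta,\delta)$ with the following property. On the region
$$\theta\in U',\qquad 0<\delta<\delta_1(\theta),\qquad 0<\eta<\eta_1(\theta,\delta),$$
the functions $\Delta_0$ and $\Delta_1$ are continuous, and $\Delta\to\Delta_1$ locally uniformly. By (G), $\theta^*\in U'$.

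Suppose that $\Delta_0(\theta^*,\delta)>0$ for every $\delta$. By (G), the same holds at all points of a neighborhood $O\subset U'$ of $\theta^*$. Take $K,\theta_i,s_i,\delta$ from (3.2). Decreasing $\delta$, we may assume $\delta<\min_K\delta_1$. For all $\eta<\min_K\eta_1(\cdot,\delta)$, uniform convergence on $K$ gives
$$\liminf_i\Delta(\theta_i,\delta,\eta,s_i)\ge\min_K\Delta_1(\cdot,\delta,\eta)\ge\min_K\Delta_0(\cdot,\delta)>0.$$
This contradicts (3.2).

Hence $\Delta_0(\theta^*,\delta)=0$ for some rational $\delta<\delta_1(\theta^*)$. By (G), $\Delta_0(\cdot,\delta)=0$ on a box $Q\subset U'$ with $\theta^*$ in its interior. We may assume that $Q$ has diameter at most $\delta$ and that $\delta<\min_Q\delta_1$. By Dini's theorem, $\Delta_1(\cdot,\delta,\eta)\to0$ uniformly on $Q$ as $\eta\downarrow0$.

For each small fixed $\eta$, we also have $\Delta\to\Delta_1$ uniformly on $Q$. Since $\Delta$ is monotone in $\eta$, the semialgebraic function
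$$\psi(t)=\sup\{\Delta(\theta,\delta,\eta,s):\theta\in Q,\ 0<\eta\le t,\ 0<s\le t\}$$
therefore tends to $0$ with $t$. So $\psi(t)<t^{2c}$ for some rational $c\in(0,1/2]$ and all small $t$. Take $\eta_0$ sufficiently small. □

This yields the basic step of our methods.

**(3.6) PROPOSITION.** *Let $\theta\in Q$ and $0<s\le\eta\le\eta_0$. Suppose that*
$$\rho_s(\theta,\theta^*)\le\delta,\qquad |f-M(\theta^*,\cdot)|\le\eta s\ \text{ on }E(\theta^*,4s).$$
*Then, without knowledge of $\theta^*$, one can find $\theta^+\in Q$ with*
$$\rho_{s^+}(\theta^+,\theta^*)\le\delta,\qquad\text{where } s^+=\eta^cs.$$
*This takes at most $d+J^2$ evaluations of $f$, all at points of $E(\theta^*,4s)$.*

PROOF. Write $A=E(\theta,s)$ and $t=\eta^{2c}s$, so that $\eta s\le t$. Choose a list $X\subset E(\theta,3s)$ witnessing (3.5), and evaluate $f$ on it. By (3.1)(iii), $E(\theta,3s)\subset E(\theta^*,4s)$. Hence
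$$V=\{\theta'\in Q\cap\mathcal B_s(\theta,\delta):\ |M(\theta',x)-f(x)|\le\eta s\ \text{ for all }x\in X\}$$
contains $\theta^*$, and $\operatorname{sep}(V,A)\le t$. Choose a $t$-net of $V$ for $e_A$ with at most $J$ points.

For each pair of net points, evaluate $f$ at a point of $A$ where their $e_A$-distance is attained. Call a net point $\theta'$ *acceptable* if $|M(\theta',y)-f(y)|\le2t$ at all these new points $y$. Some net point is within $e_A$-distance $t$ of $\theta^*$, and it is acceptable. Any two acceptable points are within $e_A$-distance $4t$ of each other. So any acceptable $\theta^+$ satisfies $e_A(\theta^+,\theta^*)\le5t$.

By (3.1)(iii), $A$ contains $E(\theta^+,s/2)$ and $E(\theta^*,s/2)$. Since $5\eta^c\le\delta<1/8$, we have $4s^+\le s/2$. Parts (i) and (ii) of (3.1) now give
$$D_{4s^+}(\theta^+,\theta^*)\le D_{s/2}(\theta^+,\theta^*)\le5\eta^{2c}s\le\delta s^+.$$
Finally, $|\theta^+-\theta^*|\le\delta$ because both points lie in $Q$. □

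## IV. Minimization

Countably many methods can be *interleaved*, by giving the $i$th method the evaluations numbered $2^{i-1}(2j-1)$ for $j=1,2,\dots$. The resulting method needs at most $2^i$ times as many evaluations as the $i$th.

**(4.1) THEOREM.**

*(i) For each $n$ and each modulus $\omega$, there is a method such that $N_f(\varepsilon)=O(I_\omega(\varepsilon))$ for every continuous $f:R^n\to R$ that has a semialgebraic $\omega$-model.*

*(ii) For each $n$, there is a single method such that $N_f(\varepsilon)=o(\log(1/\varepsilon))$ for every continuous $f:R^n\to R$ that has a semialgebraic $\omega$-model for some modulus $\omega$, and for every $f$ satisfying the hypotheses of (1.1). The same method gives $N_f(\varepsilon)=O(\log\log(1/\varepsilon))$ whenever $f$ has a semialgebraic model with a Hölder modulus.*

PROOF. (i) Let $F$ be a model of $f$, and apply (2.2) and (3.5) to it. We may take $a$ in (1.2) to be rational. For a suitable integer $C_1\ge1$, the function $\eta(s)=C_1\omega(s^a)$ satisfies, for all small $s$,
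$$s\le\eta(s)\le\eta_0,\qquad |f-F|\le\eta(s)s\ \text{ on }E(\theta^*,4s).$$
Choose a small rational $s_0$. By continuity of $\rho_{s_0}$, there is a rational $\theta_0\in Q$ with $\rho_{s_0}(\theta_0,\theta^*)\le\delta$. Then (3.6) can be applied indefinitely, with
$$s_{j+1}=\eta(s_j)^cs_j .$$
Each step costs at most $d+J^2$ evaluations. Every value seen in step $j$ is at most $f^*+5s_j$.

Write $\ell_j=\log(1/s_j)$. If $s_0$ is small enough, then
$$\ell_{j+1}-\ell_j=c\big(T(a\ell_j)-1-\log C_1\big)\ge\tfrac c2T(a\ell_j).$$
Since $T$ is $1$-Lipschitz, $T(a\ell)\le2T(a\ell_j)$ for $\ell_j\le\ell\le\ell_j+\frac c2T(a\ell_j)$. Consequently
$$\frac{cj}4\le\int_0^{\ell_j}\frac{d\ell}{T(a\ell)}\le\frac1aI_\omega(s_j).$$
So only $O(I_\omega(\varepsilon))$ steps have $s_j>\varepsilon/5$, and this procedure has the required bound.

Fix, once and for all, a rule for the choices made in (3.6). The procedure is then determined by $\omega$ and the data
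$$(M,U,B,Q,J,\delta,c,a,C_1,s_0,\theta_0),$$
and there are only countably many possible sets of data. Each defines a method on every $f$, if we agree to evaluate at the origin forever as soon as an instruction cannot be carried out. Interleaving these methods proves (i).

(ii) Consider the same procedures with a constant rational $\eta$ in place of $\eta(s)$, together with all the iterations in (1.1). They form a countable family that does not depend on $\omega$. For a procedure in this family, let $v_j$ be the least of the first $j$ values it sees.

Let $f$ be as in (ii) and let $\lambda>0$. Then some procedure in the family and some integer $C$ satisfy
$$v_j\le f^*+Ce^{-\lambda j}\quad\text{for all } j. \tag{4.2}$$
Indeed, if $f$ has a model, any rational $\eta\in(0,\eta_0]$ can be used once $s_0$ is small enough, and the bound $d+J^2$ does not depend on $\eta$. In the situation of (1.1), the ratio $q$ is arbitrary and each step costs $n+1$ evaluations.

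Enumerate the pairs consisting of a procedure and an integer $C$, and define a method $\mathcal A_\lambda$ as follows. Its odd-numbered evaluations run the procedure of the current pair. Its even-numbered evaluations run through a dense sequence in $R^n$. As soon as any value seen is smaller than $v_j-Ce^{-\lambda j}$, for an index $j$ that the current procedure has reached, the pair is discarded and the next one is started.

A pair satisfying (4.2) is never discarded. A pair violating (4.2) is eventually discarded, because the values on the dense sequence come arbitrarily close to $f^*$. So $\mathcal A_\lambda$ settles on a pair satisfying (4.2), and it needs at most $(2/\lambda)\log(1/\varepsilon)+O(1)$ evaluations.

Now interleave $\mathcal A_4,\mathcal A_{4^2},\mathcal A_{4^3},\dots$. For every $i$,
$$\limsup_{\varepsilon\downarrow0}\frac{N_f(\varepsilon)}{\log(1/\varepsilon)}\le2^i\cdot\frac2{4^i},$$
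so the limit is zero.

Finally, alternate this method with the one from (i) for $\omega(r)=\min\{r,1\}$. That modulus covers all Hölder moduli, because the exponent $a$ in (1.2) is free. □

Combining (1.3) and (4.1), we obtain the main result.

**(4.3) THEOREM.** *Let $f:R^n\to R$ be continuous, with growth of order $k$ at a global minimizer $\bar x$. Suppose that near $\bar x$, $f$ is a $C^{k,\omega}$ composite, or is a lower-$C^1$ function of the kind described in (1.3)(ii). Then the method of (4.1)(i) gives $N_f(\varepsilon)=O(I_\omega(\varepsilon))$. The method of (4.1)(ii), which depends only on $n$, gives $N_f(\varepsilon)=o(\log(1/\varepsilon))$, and it gives $N_f(\varepsilon)=O(\log\log(1/\varepsilon))$ if $\omega$ is a Hölder modulus.*

The theorem also applies to variational problems of the kind that motivated [17]. Let $K$ be a nonempty closed convex semialgebraic set, with normal cone mapping $N_K$ and projection $\Pi_K$. Let $G:R^n\to R^n$ be $C^k$. The solutions of $0\in G(x)+N_K(x)$ are the zeros of the composite
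$$f(x)=|x-\Pi_K(x-G(x))|.$$
If $f(x)\ge\mu|x-\bar x|^k$ near some solution $\bar x$, the residual can be driven to zero superlinearly using only the numbers $f(x)$. No monotonicity or nonsingularity is required.

## V. Sharpness

The following bound uses the resisting-oracle technique of Nemirovsky and Yudin [14]. We also allow the limiting case $\omega\equiv1$, in which $I_\omega(\varepsilon)=\log(1/\varepsilon)$.

**(5.1) THEOREM.** *Fix $n$, $k$ and a method.*

*(i) For every modulus $\omega$, there is a maximum $f$ of $2n$ functions of class $C^{k,\omega}$, with growth of order $k$ at its unique minimizer, such that $N_f(\varepsilon)\ge c'I_\omega(\varepsilon)$ for some $c'>0$ and all small $\varepsilon$.*

*(ii) There is a convex $f$ with growth of order $2$ such that $N_f(\varepsilon)\ge c'\log(1/\varepsilon)$ for some $c'>0$ and all small $\varepsilon$.*

PROOF. Let $\omega$ be a modulus, or let $\omega\equiv1$. We construct $G:R\to R$ and take
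$$f(x)=\max\{|G(x_1)|^k,|x_2|^k,\dots,|x_n|^k\}.$$
Fix a smooth $\chi:R\to[0,1]$, supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. Fix a small $\kappa\in(0,1/10)$.

Start with $a_0=0$, $r_0=1$ and $G_0(t)=t$. Suppose that $G_j(t)=t-a_j$ on $H_j=[a_j-r_j,a_j+r_j]$, and that the first $j$ evaluation points have first coordinates outside $H_j$. Let $y$ be the first coordinate of the next point. Choose the sign in $b_j=\pm\kappa r_j\omega(r_j)$ so that $|a_j+b_j-y|\ge|b_j|$. Put
$$a_{j+1}=a_j+b_j,\qquad r_{j+1}=|b_j|/2,\qquad G_{j+1}=G_j-b_j\chi_j,$$
where $\chi_j(t)=\chi((t-a_j)/r_j)$. Answer the evaluation using $G_{j+1}$.

The interval $H_{j+1}$ lies in the middle half of $H_j$ and misses $y$, so the induction continues. All later changes take place inside $H_{j+1}$. Hence $G=\lim G_j$ is consistent with every answer.

Let $a=\lim a_j$. Then $|a-a_j|\le2|b_j|\le r_j/5$, and
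$$\Gamma(t):=G(t)-(t-a)=\sum_jb_j(1-\chi_j(t)).$$
Write $r=|t-a|$. The $j$th term vanishes unless $r_j\le4r$. The derivatives of the $\chi_j$ have disjoint supports, on which $r$ is comparable to $r_j$. Therefore, for $t\ne a$ and $i\ge0$,
$$|\Gamma^{(i)}(t)|\le C_i\,\kappa\,\omega(r)\,r^{1-i},$$
where $C_i$ depends only on $i$ and $\chi$. For small $\kappa$ this gives $|G(t)|\ge r/2$. So $f$ has growth of order $k$ at its unique minimizer $(a,0,\dots,0)$.

By Leibniz's rule, $\Psi=G^k-(t-a)^k$ satisfies
$$|\Psi^{(i)}(t)|\le C\kappa\,\omega(r)\,r^{k-i}\qquad(0\le i\le k+1).$$
If $\omega$ is a modulus, it follows that $\Psi$ is $C^k$. Moreover, $|\Psi^{(k)}(t)-\Psi^{(k)}(t')|\le C'\omega(|t-t'|)$. For $|t-t'|\le r/2$, this follows from the bound with $i=k+1$ and the fact that $\omega(r)/r$ is nonincreasing. Otherwise it follows from the bound with $i=k$. So $f$ is the maximum of the $C^{k,\omega}$ functions $\pm G(x_1)^k,\pm x_2^k,\dots,\pm x_n^k$.

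If instead $\omega\equiv1$ and $k=2$, then $G^2$ is $C^1$ and $(G^2)''\ge2-C\kappa>0$ away from $a$. In this case $f$ is convex.

Finally, we count evaluations. With $\ell_j=\log(1/r_j)$ and $\beta=\log(2/\kappa)$, we have $\ell_{j+1}-\ell_j\le\beta T(\ell_j)$. Hence $I_\omega(r_j)\le\beta j$. The first $j$ values of $f$ are all at least $(r_j/3)^k$, while $f^*=0$. So $N_f(\varepsilon)\le j$ implies
$$I_\omega(\varepsilon)\le kI_\omega(r_j/3)\le k(\beta j+\log3).$$
This proves both assertions. □

For $n=1$ and even $k$, the function constructed in (5.1)(i) is itself of class $C^{k,\omega}$. Thus, for the classes in (4.3), the optimal order of the number of evaluations is already needed for smooth functions of one variable. Nondifferentiability, nonconvexity and degeneracy affect only the constant.
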